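# Dynamic Causality without Recursiveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Causality (DC) identifies causes by comparing the steps at which an effect is computed in a recursive causal model. Its authors left open how to interpret generalized structural equation models (GSEMs) dynamically, and proposed non-recursive models and time series for further study. We give a dynamic interpretation of deterministic GSEMs, finite or infinite, and determine exactly when it succeeds. Such a model can unfold in well-ordered time, each variable receiving its value at one moment, if and only if it satisfies a single condition on counterfactuals. The DC computation, suitably extended, is then its earliest timing. Over finite signatures, the condition completely axiomatizes the models on which the computation terminates under every intervention. We then read structural equations as a time series with a fixed lag on each dependency. For binary models, the series converges under all lags exactly when the DC computation terminates, and the DC steps are the exact worst-case settling times. For models with three-valued variables, convergence under all lags is undecidable.

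## 1 Introduction

Theories of actual causality explain a particular outcome by asking what would have happened under interventions [14]. Nearly all of them assume a *recursive* model, one whose dependency graph has no cycles. The usual reason is that causes precede their effects. This reason supports a weaker assumption, since an intervention may change the order in which later events occur. Which non-recursive models describe a process in time is a question that goes back to Strotz and Wold [22].

Gladyshev, Alechina, Dastani, Doder and Logan [9] observed that the equations of a recursive model determine a step-by-step computation of its solution. In their definition of Dynamic Causality (DC), a cause is an event whose alteration would prevent or postpone the computation of the effect. They do not claim that the steps represent time. They leave the dynamic interpretation of generalized structural equation models (GSEMs) [15, 21] as an open problem, and name non-recursive models and time series as further directions.

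In this paper we show that the DC computation is an exact test for whether a model can run in time, in two senses.

In the first sense, each variable receives its value at one moment, and the past determines what happens next unless an intervention interferes. We define the computation for every deterministic GSEM, using counterfactuals alone. It terminates under all allowed interventions exactly when such a history exists in well-ordered time, and it then gives the earliest one. The only obstruction is a pattern of counterfactuals that we call a *loop*. Over finite signatures, excluding loops gives a complete logic.

In the second sense, the equations are iterated as a time series, with a fixed but unknown lag on each dependency. For binary models, the series converges under all lags exactly when the computation terminates, and lags of at most 6 expose every failure. When a binary model's computation terminates under every intervention, its single-variable DC causes of primitive events are precisely the but-for causes of convergence by a deadline. The restriction to two values is sharp: for three-valued models, no algorithm decides convergence under all lags.

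Section 2 gives the background, and Section 3 presents three examples. Section 4 contains the results. Section 5 compares them with earlier work, in particular on sequential decision problems [25] and cyclic circuits [19].

## 2 Preliminaries

### 2.1 Causal Models

We follow [13, 21]. All our notions are relative to one context, that is, one assignment to the exogenous variables. We fix it and omit it from the notation.

Let $\mathcal V$ be the set of endogenous variables, each with a nonempty range. An *assignment* gives a value to every variable in $\mathcal V$. A *partial assignment* $c$ gives values to a subset $\operatorname{dom}c$. An *intervention* $I$ is a partial assignment, and $X$ is *free* in $I$ if $X\notin\operatorname{dom}I$.

**Definition 1 (Causal model).** A causal model $M$ has finitely many variables with finite ranges. Each $X\in\mathcal V$ has an equation $X=F_X$, where $F_X$ is a function of the other variables. The model $M_I$ is obtained by replacing the equation of each $X\in\operatorname{dom}I$ with the constant $I(X)$.

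A *solution* is an assignment that satisfies all the equations. We call $M$ *uniquely solvable* if every $M_I$ has exactly one solution. It is *binary* if every range is $\{0,1\}$, and *ternary* if every range has three elements. We do not assume recursiveness.

**Definition 2 (GSEM).** A GSEM specifies a set $\mathcal I$ of allowed interventions and, for each $I\in\mathcal I$, a set of *outcomes*, which are assignments extending $I$. The set of variables and their ranges may be infinite. The GSEM is *deterministic* if each $I\in\mathcal I$ has exactly one outcome, written $o_I$.

A uniquely solvable causal model is a deterministic GSEM in which every intervention is allowed.

### 2.2 The DC Definition of Cause

A partial assignment $c$ is *sufficient for* $X$ if $F_X$ is constant on the assignments that extend $c$.

**Definition 3 (Computation [9]).** Let $C^I(0)$ be empty. The partial assignment $C^I(n+1)$ assigns the variables for which $C^I(n)$ is sufficient. Such a variable $X$ receives the value $I(X)$ if $X\in\operatorname{dom}I$, and otherwise the constant value of $F_X$. We write $C$ when $I$ is empty.

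Thus an intervention on $X$ takes effect only when the equation of $X$ would have produced a value. The definition makes sense for non-recursive models too. The partial assignments increase with $n$, and every solution of $M_I$ extends all of them. The computation *terminates* if it assigns every variable. Its result is then the unique solution of $M_I$.

**Definition 4 (DC cause [9]).** Let $n_\varphi$ be the first step of $C$ at which $\varphi$ is true. Then $\vec X=\vec x$ is a DC cause of $\varphi$ if:

- **DC1.** Both $\vec X=\vec x$ and $\varphi$ hold in the solution.
- **DC2.** For some $\vec x'$, the formula $\varphi$ is not true in $C^{\vec X\leftarrow\vec x'}(n_\varphi)$.
- **DC3.** No proper subset of $\vec X$ satisfies DC2.

We call a causal model *sequential* if $C^I$ terminates for every $I$.

**Lemma 1.** *For a causal model $M$, the following are equivalent:*

1. *$M$ is sequential.*
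2. *For every $I$, the computation of $M_I$ under the empty intervention terminates.*
3. *Every partial assignment that is not total is sufficient for some variable outside its domain.*

*Proof.* If (3) holds, neither kind of computation can stop before it is total. Suppose that $c$ violates (3), and take $I=c$. No restriction of $c$ is sufficient for a variable outside $\operatorname{dom}c$. By induction, both computations remain restrictions of $c$, so (1) and (2) fail. □

## 3 Problems With Non-Recursive Models

Our first example shows that recursiveness excludes models with an evident temporal reading.

**Example 1 (Taking turns).** Suzy and Billy throw rocks at a bottle. A referee lets Suzy go first ($Z=0$), but could have chosen Billy ($Z=1$). The first thrower hits, and the second hits only if the first did not:

$$Z=0,\qquad SH=\neg Z\vee\neg BH,\qquad BH=Z\vee\neg SH,\qquad BS=SH\vee BH.$$

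Here $SH$ and $BH$ depend on each other, so no single order serves for all interventions. Nevertheless the model is sequential. The event $BS=1$ is computed at step 3. It moves to step 4 under $SH\leftarrow0$, and stays at step 3 under $Z\leftarrow1$. So Suzy's hit is a DC cause of the shattering and the referee's choice is not.

The standard relaxation of recursiveness is unique solvability [8, 13]. It admits models in which nothing can happen first.

**Example 2 (Ring).** Let $n\ge3$. The model $M_n$ has binary variables $X_k$, indexed modulo $n$, with equations

$$X_k=X_{k-1}\wedge\bigwedge_{l\ne k-1,\,k}\neg X_l .$$

These functions are known from [25, 4] for $n=3$, and from [3] in general.

In a solution under $I$, a free $X_k$ can equal 1 only if the variables equal to 1 are exactly $X_{k-1}$ and $X_k$. Then $X_{k-1}$ violates its own equation, so it is set by $I$. It follows that the solution is unique. If $I$ sets exactly one variable to 1 and its successor is free, that successor is 1. All other free variables are 0. Thus $M_n$ is uniquely solvable. However, no equation is constant, and the computation assigns nothing.

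For non-recursive models, [9, 10] propose iterating the equations from an initial assignment. The result can depend on how long each influence takes to arrive.

**Example 3 (Echo).** Let $X=Y\wedge\neg Z$, $Y=X$ and $Z=X$. If every influence takes one tick, all variables become 0, whatever their initial values. If the influence of $Z$ on $X$ takes two ticks, then $X_t=X_{t-2}\wedge\neg X_{t-3}$, and $X$ can alternate forever.

## 4 Dynamic Non-Recursive Models

### 4.1 Timings and Loops

Fix a deterministic GSEM. Suppose that for each allowed $I$, every variable $X$ is given a time $t_I(X)$ in a linear order $T$. The *history* of $I$ up to time $s$ is

$$H_I(s)=\{(X,\ o_I(X),\ t_I(X)) : t_I(X)\le s\}.$$

**Definition 5 (Timing).** The maps $t_I$ form a timing if, for all $I,J\in\mathcal I$:

- **T1.** If the histories of $I$ and $J$ ever differ, there is a first time at which they differ.
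- **T2.** If they agree at all times before $s$, then the same variables have time $s$ under $I$ and $J$. Each of these variables that is free in both has the same value in $o_I$ and $o_J$.

T2 says that the past determines which variables are due and what values they take when left alone. T1 is automatic when $T$ is well ordered.

Let $S\subseteq\mathcal I$. A variable $X$ *varies* on $S$ if $o_I(X)\neq o_J(X)$ for some $I,J\in S$. It *varies freely* on $S$ if such $I$ and $J$ can be chosen with $X$ free in both.

**Definition 6 (Loop).** A set $S\subseteq\mathcal I$ is a loop if some variable varies on $S$, and every variable that varies on $S$ varies freely on $S$.

In a loop, every difference between the experiments would need an earlier difference to explain it. The $n$ interventions $X_k\leftarrow1$ in Example 2 form a loop: $X_k$ is freely 1 under $X_{k-1}\leftarrow1$ and freely 0 under $X_{k+1}\leftarrow1$.

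A GSEM has no equations, so Definition 3 does not apply to it. We replace sufficiency by the absence of free variation.

**Definition 7 (Computation of a GSEM).** Let $v$ be an assignment, and let $C_v(0)$ be empty. For an ordinal $\alpha\ge1$, put

$$C_v({<}\alpha)=\bigcup_{\beta<\alpha}C_v(\beta),\qquad S_v(\alpha)=\{J\in\mathcal I: o_J\text{ extends }C_v({<}\alpha)\}.$$

Let $C_v(\alpha)$ be the restriction of $v$ to the variables that do not vary freely on $S_v(\alpha)$. Write $n_v(X)$ for the first step at which $X$ is assigned. The computation *terminates* if every variable is assigned at some step. When $v=o_I$, we write $C_I$, $S_I$ and $n_I$.

The sets $S_v(\alpha)$ decrease and the partial assignments $C_v(\alpha)$ increase. Induction on $\beta$ gives the following property:

$$\text{if } v' \text{ extends } C_v({<}\alpha), \text{ then } C_{v'}(\beta)=C_v(\beta) \text{ for all } \beta<\alpha, \text{ and so } S_{v'}(\alpha)=S_v(\alpha).\tag{1}$$

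**Proposition 1.** *In a uniquely solvable causal model, $C_I(n)=C^I(n)$ for all $I$ and $n$.*

*Proof.* Both are restrictions of $o_I$. Suppose both equal $c$ at step $n$, and let $X\notin\operatorname{dom}c$. If $J\in S_I(n+1)$ leaves $X$ free, then $o_J(X)$ is the value of $F_X$ at an extension of $c$. Every such value arises in this way, from an intervention on all variables except $X$. Hence $X$ does not vary freely on $S_I(n+1)$ exactly when $c$ is sufficient for $X$. □

**Theorem 1.** *Let $G$ be a deterministic GSEM.*

*(a) The following are equivalent: $G$ has a timing over a well-order; $G$ has no loop; $C_I$ terminates for every allowed $I$. In this case the maps $n_I$ form a timing, and $n_I(X)\le t_I(X)$ for every timing $t$ by positive ordinals.*

*(b) Suppose that each allowed intervention sets finitely many variables. Then $G$ has a timing over some linear order if and only if it has no finite loop.*

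*Proof.* (a) Suppose there is a timing over a well-order, and some variable varies on $S$. Let $s$ be the first time at which two members of $S$ have different histories. By T2, the same variables have time $s$ throughout $S$. One of them varies on $S$, and by T2 it does not vary freely. So $S$ is not a loop.

Suppose there is no loop, and let $v$ be any assignment. Choose $\alpha\geq1$ with $C_v(\alpha)=C_v({<}\alpha)$. The assigned variables do not vary on $S_v(\alpha)$, and the unassigned ones vary freely. If any were unassigned, $S_v(\alpha)$ would be a loop. Hence $C_v$ terminates.

Suppose every $C_I$ terminates, and use the times $n_I$. If the histories of $I$ and $J$ agree before $\alpha$, then $S_I(\alpha)=S_J(\alpha)$, and this set contains $I$ and $J$. The same variables are therefore newly assigned at $\alpha$, and they do not vary freely on $\{I,J\}$. This proves T2.

Finally, let $t$ be a timing by positive ordinals. We prove $n_I(X)\le t_I(X)$ by induction on $\alpha=t_I(X)$. Let $J\in S_I(\alpha)$. By the induction hypothesis, $o_J$ agrees with $o_I$ on every $Y$ with $t_I(Y)<\alpha$. An induction on time using T2 then shows that $I$ and $J$ have the same history under $t$ before $\alpha$. By T2 again, $X$ has time $\alpha$ throughout $S_I(\alpha)$ and does not vary freely there. So $C_I(\alpha)$ assigns $X$.

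(b) For finite $S$, T1 supplies the first time of disagreement used in (a). So a timing excludes finite loops.

Conversely, suppose there is no finite loop. For each finite $S\subseteq\mathcal I$, let $t^S$ be the timing given by the computation of $G$ restricted to $S$. Choose an ultrafilter on the finite subsets of $\mathcal I$ that contains $\{S:I\in S\}$ for every $I$. Let $T$ be the ultraproduct of the time orders, and let $t_I(X)$ be the class of $(t^S_I(X))_S$.

Fix $I$ and $J$. If $o_I=o_J$, then $t_I=t_J$, and T1 and T2 hold for this pair. Otherwise, for $S$ containing both, let $\delta_S$ be the first time at which their histories differ under $t^S$. By T2:

1. If $t^S_I(X)\le\delta_S$ or $t^S_J(X)\le\delta_S$, then $t^S_I(X)=t^S_J(X)$.
2. If $o_I(X)\ne o_J(X)$, then $t^S_I(X)\ge\delta_S$, strictly so when $X$ is free in both.
3. Some $X$ with $o_I(X)\ne o_J(X)$ has $t^S_I(X)=\delta_S$.

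The variable in item 3 lies in the finite set $\operatorname{dom}I\cup\operatorname{dom}J$, so one variable serves for almost all $S$. All three statements therefore hold in $T$, with $\delta$ the class of $(\delta_S)_S$. They show that the histories first differ at $\delta$, which gives T1. The hypothesis of T2 forces $s\le\delta$, and its conclusion follows from items 1 and 2. □

By Proposition 1 and Theorem 1, a causal model is sequential exactly when it is uniquely solvable and has no loop. Definition 4 now extends to deterministic loop-free GSEMs that allow the empty intervention: use $C_I$ in place of $C^I$, and consider only allowed interventions.

In the finite case, the existence of a timing also yields structural equations.

**Theorem 2.** *Let $G$ be a deterministic loop-free GSEM with finitely many variables and finite ranges. There is a sequential causal model on the same variables such that, for every allowed $I$, its solution under $I$ is $o_I$ and $C^I=C_I$.*

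*Proof.* The proof of Theorem 1 shows that $C_v$ terminates for every assignment $v$. Let $F_X(v)$ be the common value of $X$ under those members of $S_v(n_v(X))$ that leave $X$ free. If there are none, use a fixed default value.

By (1), $F_X$ is constant on the extensions of $C_v({<}n_v(X))$. This partial assignment omits $X$, so $F_X$ does not depend on $X$. We have therefore defined a causal model.

Let $c$ be a partial assignment that is not total, and extend it to an assignment $v$. Choose $X\notin\operatorname{dom}c$ with $n_v(X)$ least. Then $c$ extends $C_v({<}n_v(X))$, so it is sufficient for $X$. By Lemma 1, the model is sequential.

If $I$ is allowed and leaves $X$ free, then $I\in S_I(n_I(X))$, so $F_X(o_I)=o_I(X)$. Thus $o_I$ is the solution under $I$.

Since $C_I({<}n_I(X))$ is sufficient for $X$, induction shows that $C^I$ assigns $X$ by step $n_I(X)$. It cannot do so earlier: by Proposition 1 and Theorem 1, the steps of the computations $C^I$ form a timing of $G$, and the maps $n_I$ form the least one. □

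Determinism is needed for an earliest timing. Allow only $Z\leftarrow0$ and $Z\leftarrow1$, and let the outcomes be all binary assignments with $X\oplus Y=Z$. Select one outcome for each intervention. Depending on the selection, either $X$ or $Y$ is assigned at step 1, but never both.

### 4.2 Axiomatization

In this subsection, variables and ranges are finite and all interventions are allowed. Unique solvability excludes just the simplest loops.

**Proposition 2.** *Such a deterministic GSEM is a uniquely solvable causal model if and only if it has no loop with only two distinct outcomes.*

*Proof.* Suppose a uniquely solvable model has a loop with outcomes $v$ and $v'$. Both satisfy the equation of each variable on which they differ. So both are solutions under the intervention that fixes their common part, a contradiction.

Conversely, define $F_X$ by intervening on all variables except $X$. Let $X$ be free in $I$, and let $J$ set all other variables as in $o_I$. Then $o_J=o_I$, since otherwise $\{I,J\}$ is a loop. So $o_I$ solves $M_I$.

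We show that any solution $v$ of $M_I$ equals $o_I$, by induction on the number of free variables. This is clear if there is at most one. Otherwise, for each free $X$, extend $I$ by $X\leftarrow v(X)$. These extensions have outcome $v$ by induction. If $o_I\ne v$, they form a loop together with $I$, and this loop has two outcomes. □

We use the language of [13], which consists of Boolean combinations of formulas $[I]\varphi$, where $\varphi$ is a Boolean combination of events $X=x$. For a set $S$ of interventions, let $S_X$ consist of the members that leave $X$ free, and put

$$\mathrm{var}_X(S)=\bigvee_{I,J\in S}\ \bigvee_x\big([I](X=x)\wedge\neg[J](X=x)\big).$$

The system AX consists of propositional tautologies, modus ponens, and the following axioms:

- $[I]\neg\varphi\leftrightarrow\neg[I]\varphi$ and $[I](\varphi\wedge\psi)\leftrightarrow([I]\varphi\wedge[I]\psi)$.
- For each $I$ and $X$, exactly one of the formulas $[I](X=x)$ holds.
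- $[I](X=I(X))$ for $X\in\operatorname{dom}I$.
- **No loop.** For each $S$ with $|S|\le|\mathcal V|+1$,

$$\bigvee_X\mathrm{var}_X(S)\ \to\ \bigvee_X\big(\mathrm{var}_X(S)\wedge\neg\mathrm{var}_X(S_X)\big).$$

**Theorem 3.** *(a) Over every finite signature, AX is sound and complete for sequential models.*

*(b) Satisfiability in sequential models is NP-complete, with the variables and ranges listed in the input.*

*(c) For $n\ge3$ binary variables, every sound and complete system whose only rule is modus ponens has an axiom mentioning at least $n$ interventions.*

*Proof.* (a) Soundness follows from Proposition 1 and Theorem 1. For completeness, a maximal consistent set determines an outcome $o_I$ for every $I$. The resulting GSEM has no loop of size at most $|\mathcal V|+1$.

Suppose it has a loop $S$. Let $I_0$ set the variables that do not vary on $S$ to their common values. For every other $X$, choose $I_X\in S$ that leaves $X$ free and has $o_{I_X}(X)\ne o_{I_0}(X)$. Then $I_0$ and the $I_X$ form a loop of size at most $|\mathcal V|+1$, a contradiction. Theorem 2 now gives a sequential model with these outcomes, and it satisfies the maximal consistent set.

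(b) Guess outcomes for the interventions in the formula and evaluate it. Then run Definition 7 on these interventions, which takes polynomial time. Theorems 1 and 2 show that this procedure is correct. Models with constant equations already encode propositional satisfiability.

(c) We first show that every loop $S$ of $M_n$ has at least $n$ members. Let $e_k$ be the assignment in which exactly $X_{k-1}$ and $X_k$ equal 1. If $X_k$ varies on $S$, it varies freely, so $e_k$ is an outcome in $S$. Since $F_{X_k}$ takes both values on these outcomes, some other $X_l$ varies, and $e_l$ is an outcome too.

If $X_{k-1}$ did not vary, it would equal 1 in $e_l$, forcing $l\in\{k-1,k\}$. Both cases are impossible. So $X_{k-1}$ varies. Going round the ring, all $n$ outcomes $e_k$ occur.

By Theorem 2, $M_n$ agrees with some sequential model on any set of fewer than $n$ interventions. It therefore satisfies every valid formula that mentions fewer than $n$ interventions, and every consequence of such formulas by modus ponens. But it violates a No loop axiom. □

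### 4.3 Time Series

We now let variables change their values repeatedly, as in the temporal semantics of [10].

**Definition 8 (Run).** A choice of *lags* gives a positive integer $d(Y,X)$ to each ordered pair of distinct variables. A run of $M$ is a sequence of assignments $(v_t)_{t\in\mathbb Z}$, arbitrary for $t\le0$, such that

$$v_t(X)=F_X\big((v_{t-d(Y,X)}(Y))_{Y\ne X}\big)\qquad\text{for all } t\ge1.$$

The model *converges* under $d$ if there is one assignment at which every run eventually stays. It *guarantees $X=x$ by round $n$* if $v_t(X)=x$ for every $L$, all lags at most $L$, every run, and every $t>(n-1)L$.

The lags stay fixed throughout a run. These definitions involve neither partial assignments nor sufficiency.

**Theorem 4.** *Let $M$ be a binary causal model.*

*(a) The following are equivalent: $C$ terminates; $M$ converges under all lags; $M$ converges under all lags of at most 6.*

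*(b) Suppose $M$ has a solution. For $n\ge1$, it guarantees $X=x$ by round $n$ if and only if $C(n)$ assigns $x$ to $X$.*

*Proof.* Everything in $C(n)$ is guaranteed by round $n$. For $n=1$, the relevant equations are constant. For the induction step, a variable at a time $t>nL$ reads only values at times greater than $(n-1)L$. This proves one direction of (b), and shows that termination implies convergence under all lags.

(a) Suppose $M$ converges under all lags of at most 6. The limit under unit lags is a solution $v$. Let $K$ be the set of variables that $C$ never assigns, and suppose $K\ne\emptyset$. Call a variable *flipped* if its value differs from its value in $v$.

For each $X\in K$, the final partial assignment of $C$ is not sufficient for $X$. So there is a set $P_X\subseteq K\setminus\{X\}$ such that flipping exactly $P_X$ changes $F_X$. Let $Q_X=K\setminus(P_X\cup\{X\})$. Define $g_X(y,z)\in\{0,1\}$ to record whether $F_X$ changes when we flip $P_X$ if $y=1$ and flip $Q_X$ if $z=1$. Then $g_X(0,0)=0$ and $g_X(1,0)=1$.

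Let $a(t)=1$ if $t\equiv2$ or $4\pmod6$, and let $a(t)=0$ otherwise. Choose the lags into $X$ as follows, and make all remaining lags 1.

| Case | Lag from $P_X$ | Lag from $Q_X$ | Identity |
|---|---|---|---|
| $g_X(1,1)=1$ | 6 | 6 | $g_X(a(t-6),a(t-6))=a(t)$ |
| $g_X(1,1)=0$, $g_X(0,1)=0$ | 6 | 3 | $a(t-6)\wedge\neg a(t-3)=a(t)$ |
| $g_X(1,1)=0$, $g_X(0,1)=1$ | 2 | 4 | $a(t-2)\oplus a(t-4)=a(t)$ |

Let $v_t$ be $v$ with all of $K$ flipped when $a(t)=1$, and let $v_t=v$ otherwise. The identities give the equations of the variables in $K$. The other equations hold because the final partial assignment of $C$ is sufficient for those variables. So this is a run that never settles, a contradiction.

(b) Let $v$ be a solution. If $C(n)$ assigns $1-x$ to $X$, then $X=x$ is not guaranteed. Suppose instead that $C(n)$ does not assign $X$. The constant sequence $v$ is a run, so it suffices to find a run, with lags at most $L$, in which $X$ is flipped at time $nL$.

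For each $Y$ not assigned by $C(1)$, choose a set $P_Y$ of other variables whose flipping changes $F_Y$. If $Y$ is first assigned at step $m+1$, choose $P_Y$ outside $\operatorname{dom}C(m-1)$. If $Y$ is never assigned, choose it among the variables that are never assigned. Such sets exist because the corresponding partial assignments are not sufficient for $Y$. For the remaining variables, put $P_Y=\emptyset$. For every $k\ge1$ we then have

$$Y\notin\operatorname{dom}C(k)\quad\Longrightarrow\quad P_Y\cap\operatorname{dom}C(k-1)=\emptyset.\tag{2}$$

Let $L=n+2$. Put $d(Z,Y)=L$ for $Z\in P_Y$, and $d(Z,Y)=L-1$ otherwise. Start with $v_t=v$ for $t<0$, and flip every variable at time 0.

First, $v_{jL+i}=v$ whenever $j\ge-1$ and $1\le i\le L-2-j$. For $j=-1$, these times are negative. For $j\ge0$, the values at time $jL+i$ depend only on times $(j-1)L+i$ and $(j-1)L+i+1$, which the induction hypothesis covers.

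Second, for $0\le k\le n$, every $Y\notin\operatorname{dom}C(k)$ is flipped at time $kL$. This holds for $k=0$. For $k\ge1$, the variable $Y$ reads $P_Y$ at time $(k-1)L$, when all of $P_Y$ is flipped by (2) and induction. It reads the other variables at time $(k-1)L+1$, when they agree with $v$. So $Y$ is flipped. Taking $k=n$ completes the proof. □

Applying Theorem 4(a) to each $M_I$, and using Lemma 1, shows that our two readings of time agree on binary models.

**Corollary 1.** *A binary causal model converges under every intervention and all lags if and only if it is uniquely solvable and has no loop.*

Theorem 4 also gives a description of DC causes in terms of ordinary time series. Let $M^{\neg X}$ be $M$ with $F_X$ replaced by its negation.

**Corollary 2.** *Let $M$ be binary and sequential, and let $X=x$ and $E=e$ hold in its solution. Then $X=x$ is a DC cause of $E=e$ if and only if, for some $n$, $M$ guarantees $E=e$ by round $n$ and $M^{\neg X}$ does not.*

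*Proof.* Negating an equation does not affect sufficiency. The computation of $M^{\neg X}$ agrees with $C$ until $X$ is assigned, and then gives $X$ the value $1-x$. It therefore equals $C^{X\leftarrow1-x}$, and in particular it terminates. By Theorem 4(b), the stated condition says that for some $n$, $E=e$ belongs to $C(n)$ but not to $C^{X\leftarrow1-x}(n)$. Since computations increase, this is DC2. DC3 holds because the empty set fails DC2. □

### 4.4 Complexity

**Theorem 5.** *For causal models whose equations are given by tables, the problem of whether a model converges under all lags is:*

*(a) in PTIME for binary models;*

*(b) undecidable for ternary models.*

Part (a) follows from Theorem 4, since the computation has at most $|\mathcal V|$ productive steps and sufficiency can be read from a table.

The difficulty in (b) is that each dependency has its own lag. We cannot simply encode a large symbol in several small variables, because its parts may arrive at different times. We first restate the problem in terms of sets, and then show how to force several sets to move together.

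A *translation system* consists of finitely many set variables, a Boolean formula in these variables, and finitely many conditions $B\sim A$. A *solution* interprets the variables as subsets of some finite cyclic group $\mathbb Z_N$. The formula must hold of the membership values at every point. For each condition $B\sim A$, we require $B=A+g$ for some $g$, which may depend on the condition.

The formula can express unions, inclusions, disjointness and covering. We can also express that $A$ *fits in* $B$, meaning that some translate of $A$ is contained in $B$.

**Lemma 2.** *From a translation system one can compute a ternary causal model that converges under all lags if and only if the system has no solution.*

*Proof.* Use the range $\{0,1,\bot\}$. Introduce variables $Z_A$ and $Z'_A$ for each set variable $A$, a variable $R_c$ for each condition $c=(B\sim A)$, and one further variable $O$. The equations are as follows.

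- $Z'_A=Z_A$, and $R_c=Z_A$ for $c=(B\sim A)$.
- $Z_A=Z'_A$ if $O\ne\bot$, and $Z_A=\bot$ otherwise.
- $O=1$ if no $Z_A$ or $R_c$ equals $\bot$, the $Z_A$ satisfy the formula, and $R_c=Z_B$ for each $c=(B\sim A)$. Otherwise $O=\bot$.

The graph leading from the arguments of each equation to its variable is strongly connected. Each equation returns $\bot$ whenever one of its arguments is $\bot$. In particular, the all-$\bot$ assignment is a solution, so convergence means that every run ends there.

Suppose the system has a solution in $\mathbb Z_N$. For $c=(B\sim A)$ with $B=A+g$, choose $d(Z_A,R_c)\equiv g\pmod N$. Make every other lag $N$. At time $t$, let $Z_A$ and $Z'_A$ indicate whether $t\in A$, let $R_c$ indicate whether $t\in B$, and let $O=1$. This is a run in which $\bot$ never occurs.

Conversely, suppose some run does not end at the all-$\bot$ assignment. It is eventually periodic, say with period $N$. It thus labels $\mathcal V\times\mathbb Z_N$ consistently with the lagged equations, with some label different from $\bot$.

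Draw an edge from $(Y,t-d(Y,X))$ to $(X,t)$ whenever $Y$ is an argument of the equation of $X$. Every edge lies on a directed closed walk: complete it to a closed walk on $\mathcal V$, and repeat that walk $N$ times. Since $\bot$ propagates along edges, each connected component is either entirely $\bot$ or free of $\bot$. The components are time shifts of one another. Copying a component free of $\bot$ onto the others gives a consistent labelling without $\bot$.

Now put $A=\{t: Z_A\text{ equals 1 at time } t-d(Z_A,O)\}$. The equation of $O$ gives the Boolean formula at every point. For $c=(B\sim A)$, it also gives $B=A+g$ with

$$g=d(Z_A,R_c)+d(R_c,O)-d(Z_A,O).\qquad\square$$

**Lemma 3 (Simultaneous translation).** *For each $q\geq1$, one can compute a number $p$ and a translation system, with variables $A_1,\dots,A_q,B_1,\dots,B_q$ among others, such that:*

*(a) In every solution, there is one $g$ with $B_i=A_i+g$ for all $i$.*

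*(b) Suppose the $A_i$ are pairwise disjoint sets of multiples of $p$ in $\mathbb Z_{pN}$, and $B_i=A_i+g$ for all $i$, where $g\equiv1\pmod p$. Then these sets extend to a solution.*

*Proof.* Let $k=3q^2+3$ and $p=4k$. Use sets $P_i,Q_i$ for $1\le i\le q+p$, where $P_i=A_i$ and $Q_i=B_i$ for $i\le q$. Put $W=\bigcup_iP_i$ and $W'=\bigcup_iQ_i$. The system requires that:

- $W'\sim W$ and $W\cap W'=\emptyset$;
- $P_i\cup Q_j$ fits in $W$ whenever $i\ne j$ and $\min(i,j)\le q$.

(a) Write $W'=W+g$. No two elements of $W$ differ by $g$, and the same holds for every set that fits in $W$. So $(P_i+g)\cap Q_j=\emptyset$ for all the listed pairs.

Fix $i\le q$. The set $P_i+g$ lies in $W'$ and avoids every $Q_j$ with $j\ne i$, so it lies in $Q_i$. Likewise, $Q_i$ lies in $W+g$ and avoids every $P_j+g$ with $j\neq i$, so it lies in $P_i+g$.

(b) Consider the following set of residues modulo $p$:

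$$\Delta=\{k\}\cup\{k+3,\ k+5,\ \dots,\ 3k+3\}.$$

Its differences include all even numbers from 0 to $2k$ and all odd numbers from 3 to $2k+3$. Hence every residue other than $\pm1$ is a difference of two members of $\Delta$.

Number the pairs $(i,j)$ with $i\ne j$ and $i,j\le q$ by distinct integers $\ell\in\{1,\dots,q^2\}$. Let $W$ be the union of three parts:

- the set $A=\bigcup_iA_i$;
- the copy $(A_i\cup B_j)+3\ell$ for each numbered pair;
- all elements whose residue lies in $\Delta$.

Split $W\setminus A$ by residue into $P_{q+1},\dots,P_{q+p}$, and put $Q_i=P_i+g$. Then $W'=W+g$.

Two elements that differ by $g$ have consecutive residues. In $W$, this happens only for the residues $3\ell$ and $3\ell+1$ of a single copy. There it would give a point of $(A_i+g)\cap B_j=B_i\cap B_j$, which is empty. So $W\cap W'=\emptyset$.

If $i,j\le q$, then $P_i\cup Q_j$ fits in $W$ by construction. For the remaining pairs, note that every element of $W\setminus A$ has a residue $s$ with $3\le s\le p-3$. The set $P_i\cup Q_j$ therefore lies in one residue class, in the classes $\{0,s+1\}$, or in the classes $\{s,1\}$. Neither $s+1$ nor $s-1$ is $\pm1$ modulo $p$. So some translate of the set has all its residues in $\Delta$, and is contained in $W$. □

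*Proof of Theorem 5(b).* A domino system is a finite set $\Theta$ of tiles with horizontal and vertical matching relations $H,V\subseteq\Theta^2$. We use the theorem of Gurevich and Koryakov [12]: no algorithm separates the domino systems that have no tiling of $\mathbb Z^2$ from those that have a tiling periodic in both directions.

We first adapt the domino system to cyclic groups. Add a tile $\theta^*$ for each $\theta\in\Theta$. Horizontally, also allow $(\theta,\theta^*)$, and allow $(\theta^*,\eta)$ when $(\theta,\eta)\in H$. Vertically, also allow $(\theta^*,\eta^*)$ when $(\theta,\eta)\in V$.

In a tiling by the enlarged system, starred tiles form whole columns, each repeating the unstarred column to its left. Deleting these columns gives a tiling by the original system. Conversely, from a tiling with period $m$ in both directions, repeating every $m$th column gives periods $m+1$ and $m$. The group $\mathbb Z_{m+1}\times\mathbb Z_m$ is cyclic.

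From now on, let $\Theta,H,V$ denote the enlarged system. It suffices to separate two cases:

1. There is no tiling.
2. There are $N$, a map $\tau:\mathbb Z_N\to\Theta$, and $\alpha,\beta\in\mathbb Z_N$ such that $(\tau(t),\tau(t+\alpha))\in H$ and $(\tau(t),\tau(t+\beta))\in V$ for all $t$.

Call $\kappa=(\kappa_0,\kappa_1,\kappa_2)$ a *corner* if $(\kappa_0,\kappa_1)\in H$ and $(\kappa_0,\kappa_2)\in V$. Take $p$ from Lemma 3 with $q=|\Theta|$. Introduce a set $A_\theta$ for each tile and a set $D_\kappa$ for each corner. For $e=0,1,2$, put

$$B_{e,\theta}=\bigcup\{D_\kappa:\kappa_e=\theta\}.$$

Require that the $A_\theta$ be pairwise disjoint, and that $p$ translates of their union cover the group. For each $e$, add the system of Lemma 3 for the families $(A_\theta)_\theta$ and $(B_{e,\theta})_\theta$, with fresh auxiliary variables.

Suppose this translation system has a solution. By Lemma 3(a), there are $g_0,g_1,g_2$ with $B_{e,\theta}=A_\theta+g_e$ for all $e$ and $\theta$. If $t\in A_\theta$, then $t+g_0\in D_\kappa$ for a corner with $\kappa_0=\theta$. Consequently,

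$$t+(g_0-g_1)\in A_{\kappa_1}\qquad\text{and}\qquad t+(g_0-g_2)\in A_{\kappa_2}.$$

The union of the $A_\theta$ is nonempty and closed under these two shifts. Since the group is finite, it is closed under their inverses too. Fix $t$ in this union. At $(x,y)\in\mathbb Z^2$, place the unique tile whose set contains $t+x(g_0-g_1)+y(g_0-g_2)$. This is a tiling, so the translation system has no solution in case 1.

In case 2, work in $\mathbb Z_{pN}$ and put

$$A_\theta=\{pt:\tau(t)=\theta\},\qquad D_\kappa=\{pt+1:(\tau(t),\tau(t+\alpha),\tau(t+\beta))=\kappa\}.$$

The $A_\theta$ partition the multiples of $p$. Moreover, $B_{e,\theta}=A_\theta+g_e$ with $g_0=1$, $g_1=1-p\alpha$ and $g_2=1-p\beta$. Lemma 3(b) extends these sets to a solution.

By Lemma 2, an algorithm deciding convergence for ternary models would separate the two cases. □

## 5 Discussion and Future Work

The steps of the DC computation were introduced in [9] as an order of evaluation. Theorem 1 shows that they form the earliest timing compatible with the counterfactuals. Theorem 4 shows that, in binary models, they also measure the worst-case time needed to reach equilibrium. Neither description requires a timing to be supplied with the model, as it is in the account of Beckers and Vennekens [5].

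An order that depends on earlier values is an old idea. Witsenhausen [25] introduced it for decision problems and separated it from unique solvability. Andersland and Teneketzis [2] related it to freedom from deadlock. Similar notions appear in contingent Bayesian networks [20] and in the study of causal correlations [1]. These works start from information structures, mechanisms or complete input-output distributions. Theorem 1 starts from the outcomes of an arbitrary family of interventions, and identifies both the obstruction to a timing and the least timing.

Halpern [13] axiomatized recursive and uniquely solvable models, and Halpern and Peters [15] treated GSEMs with one causal order per context. Theorem 3 covers a class that, by Examples 1 and 2, lies strictly between the recursive and the uniquely solvable models. Proposition 2 recasts the composition and reversibility axioms of Galles and Pearl [8]. Related consistency conditions are known for unique sink orientations [23] and causal loops in physics [7].

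For binary models, the DC computation is a form of ternary circuit simulation, which Malik [18] applied to cyclic circuits. Such simulation is known to be exact for delay models in which delays may vary during a run [6, 19], and Mendler, Shiple and Berry [19] also prove exactness of the settling times. Üresin and Dubois [24] characterize convergence under varying delays for general finite ranges. Lam and Brayton [17] study related timing questions for acyclic circuits. Theorem 4 obtains exactness for cyclic models with constant integer lags, the form used in time series. Theorem 5 shows that with constant lags, no decidable criterion exists for three values.

Tilings are a standard source of undecidability for convergence problems [16], and encoding constraints by translates of sets is familiar from the work of Greenfeld and Tao [11]. The additional step here is Lemma 3, which keeps the range at three values even though all lags are independent.

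Several questions remain. Theorem 1 assumes that each variable receives its value at one moment. For a nondeterministic GSEM, it applies only after one outcome has been selected for each intervention. We do not know whether 6 is the least possible bound in Theorem 4. Finally, Theorem 5(b) concerns a model without interventions. We do not know whether convergence under all lags remains undecidable for ternary models when it is required under every intervention.
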